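# Light through a point cloud: Scattering and geodesics at the critical sampling rate

Claude

*Autonomous unpublished manuscript*

**A graph Laplacian built from $N$ samples of a $\nu$-dimensional manifold moves wave packets of wavelength $h$ along geodesics. Kumar and Sarovar proved this when $N\gtrsim h^{-\gamma}$, with $\gamma\ge 19\nu/2+16$. For $\nu\geq2$, we determine what their propagator does down to the critical size $N\asymp h^{-(\nu+1)}$, using a kernel whose width equals the wavelength. The position of the packet converges to a geodesic random flight with an explicit scattering kernel. This flight is a single geodesic exactly when $Nh^{\nu+1}\to\infty$. At the critical size the geodesic can still be read off by interfering the waves from two independent samples. The resulting error is $N^{-1/(\nu+1)+o(1)}$ for $\nu\ge3$. In dimension two we obtain $N^{-2/7+o(1)}$.**

A finite sample is a grainy medium. A long wave averages over the grains and sees the manifold beneath them, while a short wave is scattered by them. The wavelength at which this changes limits the geometry that wave dynamics on data can resolve.

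Kumar and Sarovar [1, SM, Proposition 2], building on [2], propagate a coherent state by $e^{-it\sqrt{\Delta_{\epsilon,N}}}$, where $\Delta_{\epsilon,N}$ is a graph Laplacian and $\epsilon=h^{2+\alpha}$ with $\alpha\ge1$. For times below the injectivity radius, they show that its mean position is within $O(h)$ of a geodesic if $N\gtrsim h^{-\gamma}$. Their exponent satisfies $\gamma\ge(2+\alpha)(5\nu/2+4)+2(\nu+2)$.

We use the same graph, state and propagator, with the Gaussian kernel and $\epsilon=2h^2$. The packet then has the known speed
$$v=E/\sqrt{2(1-E)},\qquad E=e^{-1/2},$$
and we rescale time accordingly.

> **Algorithm.** The inputs are $X_N=\{x_1,\dots,x_N\}\subset\mathbb R^D$, a position $x^*$, a momentum $p^*$, and parameters $h,t,r$.
>
> 1. Set $k(x,y)=e^{-|x-y|^2/\epsilon}$, $d_j=\sum_lk(x_j,x_l)$, $\mathsf T_{jl}=k(x_j,x_l)/d_j$ and $\Delta_{\epsilon,N}=4(I-\mathsf T)/\epsilon$.
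> 2. Set $\phi_0(j)=\exp\big(-|x_j-x^*|^2/2h+ip^*\cdot(x_j-x^*)/h\big)$ and $\phi_t=e^{-i(t/v)\sqrt{\Delta_{\epsilon,N}}}\phi_0$.
> 3. *Position distribution.* Set $q_t(u)=\sum_ju(x_j)d_j|\phi_t(j)|^2\big/\sum_jd_j|\phi_t(j)|^2$.
> 4. *Interference.* Compute $\phi_t'$ from an independent sample $X_N'$, and set $\mathsf w(u)=\sum_{j,l}u(x_j)\overline{\phi_t(j)}\,k(x_j,x_l')\,\phi_t'(l)$.
> 5. *Geodesic estimate.* With $\iota(x)=x$ and $\operatorname{clip}_r(z)=z\min(1,r/|z|)$, set
> $$y=\operatorname{Re}\frac{\mathsf w(\iota)}{\mathsf w(1)},\qquad \hat x_t=y+\operatorname{Re}\frac{\mathsf w(\operatorname{clip}_r(\iota-y))}{\mathsf w(1)}.$$

Theorem 1 shows that $q_t$ converges to the law of a particle that follows geodesics and turns at random times, at a rate proportional to $1/(Nh^{\nu+1})$. The discrete quantum-classical correspondence is the case of zero rate. For generic metrics the result holds at all finite times.

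Theorem 2 shows that $\hat x_t$ finds the geodesic even when a fixed fraction of the wave has scattered. The two samples share the unscattered wave, whereas their scattered waves are nearly orthogonal. For $\nu=3$, the sample exponent falls from at least $44.5$ to $4$, up to an arbitrarily small loss.

# Supplementary Material

## I. OVERVIEW

Section II.A states the two theorems. Section II.B gives the continuum estimates, and Section II.C computes the effect of one sample point on the Hamiltonian. Section II.D controls the random resolvent and proves the theorems. Section III discusses earlier work and the limits of the results.

## II. METHODS AND THEORY

### II.A. Notation and statements

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $\nu\ge2$. The samples are independent, with smooth positive density $\mathsf p$. Throughout, $h\to0$ and
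$$c_0h^{-(\nu+1)}\le N\le h^{-C_0}$$
for arbitrary fixed $c_0,C_0>0$.

Initial data $(x^*,p^*)\in\mathcal M\times\mathbb R^D$ are *admissible* if $p^*$ is within $h$ of a unit tangent vector $\xi^*$ at $x^*$. We identify vectors with covectors and put $\zeta=(x^*,\xi^*)$ and $x_t^*=\exp_{x^*}(t\xi^*)$. The nearest-neighbour initial data of [1] are admissible with high probability, since nearest neighbours are at distance $o(h)$.

Let $\ell$ be the least length of a nonconstant geodesic that returns to its starting point. Then $\ell\ge2\operatorname{inj}(\mathcal M)$. Call $\mathcal M$ *nonfocal* if, at every point, the directions of returning geodesics form a null set. This holds for generic metrics [3] and for manifolds without conjugate points.

For $\beta\ge0$, let $\mathbf X_t$ be the position of the Markov process on $S^*\mathcal M$ that starts at $\zeta$ and has generator
$$\mathcal La(x,\xi)=\mathcal Xa(x,\xi)+\frac{\beta(2\pi)^{1-\nu}}{\mathsf p(x)}\int_{S_x^*\mathcal M}\big(1-e^{\xi\cdot\xi'-1}\big)^2\big(a(x,\xi')-a(x,\xi)\big)\,dS(\xi').\tag{1}$$
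Here $\mathcal X$ is the geodesic vector field.

**Theorem 1.** *Suppose $1/(Nh^{\nu+1})\to\beta\in[0,\infty)$. Let $T=\ell/2$, or let $T$ be any finite time if $\mathcal M$ is nonfocal. For every $u\in C(\mathcal M)$,*
$$\sup_{(x^*,p^*)\ \mathrm{admissible}}\ \sup_{0\le t\le T}\big|q_t(u)-\mathbb E\,u(\mathbf X_t)\big|\longrightarrow0\quad\text{in probability.}$$

For $0<t<\operatorname{inj}(\mathcal M)$, the limit gives the point $x_t^*$ the mass
$$\exp\Big(-\beta c_\nu\int_0^t\frac{ds}{\mathsf p(x_s^*)}\Big),\qquad c_\nu=(2\pi)^{1-\nu}\int_{S^{\nu-1}}(1-e^{\xi_1-1})^2\,dS.$$
Thus $q_t$ concentrates at $x_t^*$ if and only if $\beta=0$. The same criterion holds for the unweighted distribution used in [1]. By Lemma 3(a), its limit is the law of $\mathbf X_t$ reweighted by $1/\mathsf p$.

**Theorem 2.** *Let $\gamma=\nu+1$ for $\nu\ge3$ and $\gamma=7/2$ for $\nu=2$, and suppose $N\ge c_0h^{-\gamma}$. Fix $0<t<\ell$ and $0<\delta_0<1$, and set $r=h^{(1-\delta_0)/2}$. With probability $1-O(h^\infty)$, simultaneously for all admissible initial data,*
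$$|\hat x_t-x_t^*|\le h^{1-\delta_0}.$$

We use the notation
$$n=(2\pi h^2)^{\nu/2}N,\qquad \kappa=\frac1{nh}\le C,\qquad \theta=\begin{cases}1&\nu\ge3,\\ h^{-1/4}&\nu=2,\end{cases}\qquad \rho=\sqrt h+\frac\theta{\sqrt n}.$$
Always $\rho\le Ch^{1/4}$. Under the hypothesis of Theorem 2, $\rho\le C\sqrt h$.

Write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$ we have $|X|\le h^{-\delta}Y$ with probability $1-O(h^\infty)$. All random quantities below are bounded by a power of $1/h$, as are their Lipschitz constants in the finite-dimensional parameters. Hence these estimates pass to expectations and conditional expectations. By a union bound over a net, they also hold simultaneously in those parameters. Inner products are antilinear in the first entry.

### II.B. Continuum dynamics

#### II.B.1. Semiclassical background

Put $d\mathsf x=(2\pi h^2)^{-\nu/2}d\mathrm{vol}(x)$ and $\mathcal H=L^2(\mathcal M,d\mathsf x)$. Let $K\ge0$ be the operator with kernel $k$.

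In local coordinates, $|x-y|^2$ is a positive quadratic form in the coordinate difference, with smooth coefficients that equal the metric on the diagonal. The Fourier formula for a Gaussian therefore shows that $K\in\Psi_h^{-\infty}$, with principal symbol $\hat k(\xi)=e^{-|\xi|^2/2}$. Set
$$\mathsf K=\frac{E-K}{Eh},\qquad b=1-\hat k/E.$$
The zero set of $b$ is $S^*\mathcal M$, and there its Hamilton field is $\mathcal X$.

We use the following standard facts [4].

* **Functional calculus.** For smooth $g$, $g(K)\in\Psi_h^0$ has principal symbol $g(\hat k)$. In particular, multiplication by $K^{1/2}$ preserves the compactly microlocalized operators. Also $K^{1/2}=\operatorname{Op}(\hat k^{1/2})+O(\sqrt h)$ in norm, by the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive operators.
* **Propagation.** Egorov's theorem and the short-time WKB parametrix apply to $\mathsf K$. For $W\in\Psi_h^0$ and bounded $t$, $e^{-t(i\mathsf K+W)}=e^{-it\mathsf K}B_t$ with $B_t\in\Psi_h^0$.
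* **Coherent states.** Let $\psi\in\mathcal H$ be the normalized function on $\mathcal M$ given by the formula for $\phi_0$. Then $\operatorname{Op}(a)\psi=a(\zeta)\psi+O(\sqrt h)$ in every semiclassical Sobolev norm, and $\langle\psi,\operatorname{Op}(a)\psi\rangle=a(\zeta)+O(h)$. A product of $m$ operators whose symbols vanish at $\zeta$ maps $\psi$ to $O(h^{m/2})$.

We also use Sogge's estimates in the form of [5, Theorem 1 and Corollary 1], with norms taken for $d\mathrm{vol}$. If $F$ is compactly microlocalized, $\|F\|_2\le1$ and $\|(h^2\Delta_g-1)F\|_2\le Ch$, then
$$\|F\|_\infty\le Ch^{-(\nu-1)/2},\qquad \|F\|_q\le Ch^{-1/q},\qquad q=\frac{2(\nu+1)}{\nu-1}.\tag{2}$$

#### II.B.2. Local estimates

Define $e_x\in\mathcal H$ by $\langle e_x,f\rangle=(K^{1/2}f)(x)$, and put $P_x=|e_x\rangle\langle e_x|$. Then $\langle e_x,e_y\rangle=k(x,y)$ and $\int u(x)P_x\,d\mathsf x=K^{1/2}uK^{1/2}$.

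Fix finitely many vector fields $Y_i$ spanning $T\mathcal M$, and define
$$[f]_y^2=\sum_{|\alpha|\le\nu}\int e^{-|x-y|/h}\,\big|(hY)^\alpha K^{1/2}f(x)\big|^2d\mathsf x=\|J_yf\|^2,\qquad J_y\ge0.$$
The symbol calculus and Sobolev embedding on balls of radius $h$ give
$$\|J_y\|\le C,\qquad \int J_y^2\,d\mathsf y\le C,\qquad |\langle e_x,f\rangle|^2\le Ce^{|x-y|/h}[f]_y^2.\tag{3}$$
Call an operator *$y$-local of size $s$* if it equals $J_yXJ_y$ with $\|X\|\le s$. By (3), $P_x$ is $y$-local of size $Ce^{|x-y|/h}$, with $X$ of rank one.

Fix $0<\delta\le1/4$, put $\Theta=h^{\delta-1}$, and let
$$\Omega=\{\sigma=\eta+i\tau:\ \eta_0\le\eta\le h^{-1/4},\ |\tau|\le\Theta\}.$$
The constant $\eta_0\geq1$ will be chosen large. For $\sigma\in\Omega$, write
$$R=(\sigma+i\mathsf K)^{-1},\qquad \Lambda=(1+(\tau+\mathsf K)^2)^{-1/4}.$$
The spectral theorem gives
$$\int_{-\Theta}^\Theta\|\Lambda f\|^2d\tau\prec\|f\|^2.\tag{4}$$
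Below, $A$ denotes either $I$, with symbol $a=1$, or a self-adjoint $\operatorname{Op}(a)$ with real $a\in C_c^\infty(T^*\mathcal M)$.

**Lemma 1.** *For all $f\in\mathcal H$,*
$$[A\Lambda f]_y^2\prec h\|f\|^2,\qquad \Big(\int[\Lambda f]_y^4\,d\mathsf y\Big)^{1/2}\prec h\theta\|f\|^2,\qquad \|RAe_x\|^2\le Ch/\eta.$$

*Proof.* Let $\Pi_m=1_{[m,m+1)}(\mathsf K)$, where $|m|\le c/h$ and $c$ is small. The function $(hY)^\alpha K^{1/2}A\Pi_mf$ is a compactly microlocalized $O(h)$ quasimode of $K$. By elliptic factorization, it is also one of $h^2\Delta_g$, at an energy near $1$.

Apply (2), interpolate, and change from $d\mathrm{vol}$ to $d\mathsf x$. This gives
$$[A\Pi_mf]_y^2\le Ch\|f\|^2,\qquad \Big(\int[\Pi_mf]_y^4\,d\mathsf y\Big)^{1/2}\le Ch\theta\|f\|^2.$$
Summing with weights $\langle m+\tau\rangle^{-1/2}$ costs only a logarithm, by Cauchy–Schwarz. On the remaining spectrum $\Lambda=O(\sqrt h)$, and (3) suffices. Finally,
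$$\|RAe_x\|^2\le Ch\sum_m(\eta^2+(m+\tau)^2)^{-1}+Ch^2\le Ch/\eta.\qquad\square$$

#### II.B.3. The scattering operator

We will see that a sample at $y$ perturbs the Hamiltonian by approximately $\kappa Z_y$, where
$$Z_y=-\frac1{E\,\mathsf p(y)}\Big(P_y-\int k(x,y)P_x\,d\mathsf x\Big).$$
Define
$$\mathcal S[X]=N\kappa^2\int Z_yXZ_y\,\mathsf p(y)\,d\mathrm{vol}(y),\qquad |X|_*=h^{-1}\sup_{x,x'}e^{-|x-x'|/h}|\langle e_x,Xe_{x'}\rangle|.$$
Let $\mathcal C(x,x')$ be the kernel of $(I-K)\mathsf p^{-1}(I-K)$. Expanding the definition gives
$$\mathcal S[X]=\kappa E^{-2}K^{1/2}\widetilde XK^{1/2},\qquad \widetilde X(x,x')=\mathcal C(x,x')\,h^{-1}\langle e_x,Xe_{x'}\rangle.\tag{5}$$
The kernel $\mathcal C$ is a Dirac mass on the diagonal plus a term with Gaussian decay at scale $h$. Schur's test therefore gives
$$\|\mathcal S[X]\|\le C|X|_*.\tag{6}$$

Introduce the symbols
$$s_a(x,\xi)=\frac{\hat k(\xi)}{(2\pi)^{\nu/2}E^2\mathsf p(x)}\int\big(1-\hat k(\xi-\xi')\big)^2\frac{a(x,\xi')\hat k(\xi')}{0^++ib(\xi')}\,d\xi',\qquad b_1=\frac{(1-2^{-\nu/2})\hat k}{E\,\mathsf p}.$$
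Since $\operatorname{Re}(0^++ib)^{-1}=\pi\delta(b)$, the generator (1) can be written on $S^*\mathcal M$ as
$$\mathcal La=\mathcal Xa+2(2\pi)^{-\nu/2}\beta\operatorname{Re}(s_a-as_1).\tag{7}$$
Set
$$W=\kappa\operatorname{Op}(ib_1+s_1),\qquad M_t=e^{-t(i\mathsf K+W)},\qquad M(\sigma)=(\sigma+i\mathsf K+W)^{-1}.$$
Take $\eta_0\ge1+2\sup_h\|W\|$. The identities $M=(I-MW)R=R(I-WM)$ give
$$\|Mf\|,\ \|M^*f\|\le2\|Rf\|.\tag{8}$$

The next lemma separates local propagation from the contribution of geodesic loops.

**Lemma 2.** *Fix $0<L<\ell$. There is a holomorphic splitting $M=M^{\rm e}+M^{\rm l}$ on $\Omega$ such that*
$$|M^{\rm e}|_*\le C,\qquad \mathcal S[AM^{\rm e}]=\kappa\operatorname{Op}(s_a)+O(\sqrt h+h|\sigma|),\qquad |AM^{\rm l}|_*\le Ce^{-\eta L}.$$
*The constants do not depend on $\eta_0$. If $\mathcal M$ is nonfocal, then $|AM^{\rm l}|_*\to0$ for fixed $\eta$, uniformly in $\tau$.*

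*Proof.* Choose $L<L'<\ell$. Take $\chi\in C_c^\infty((0,1))$ equal to $1$ near $E$, and abbreviate $\chi(K)$ to $\chi$. Make the support so small that the Hamilton flow of $b$ has speed strictly between $1/2$ and $\min(2,\ell/L')$ on $\operatorname{supp}\chi(\hat k)$. Let $\vartheta$ be $0$ on $[0,L]$, be $1$ on $[L',\infty)$, and be linear in between. Put
$$M^{\rm l}=\int_0^\infty\vartheta(t)e^{-\sigma t}M_t\chi\,dt=M\,\frac{e^{-\sigma L}M_L-e^{-\sigma L'}M_{L'}}{L'-L}\,M\chi.\tag{9}$$
The bound on $|AM^{\rm l}|_*$ follows from (8) and Lemma 1.

*The early part.* Let $x'=\exp_x(hw)$ with $|w|\le\log^2(1/h)$. More distant pairs contribute $O(h^\infty)$ to $|\cdot|_*$ and to (5). We claim that
$$h^{-1}\langle e_x,AM^{\rm e}e_{x'}\rangle=(2\pi)^{-\nu/2}\int e^{-iw\cdot\xi}\frac{a\hat k}{0^++ib}\,d\xi+O\big(\langle w\rangle^4(\sqrt h+h|\sigma|)\big).\tag{10}$$

First consider $M(1-\chi)=R(1-\chi)-MWR(1-\chi)$. The last term contributes $O(\sqrt h)$ to (10), because $\|M^*Ae_x\|\le C\sqrt h$ and $\|R(1-\chi)\|\le Ch$. Also $R(1-\chi)=(i\mathsf K)^{-1}(1-\chi)+O(h^2|\sigma|)$. Functional calculus now gives the integral in (10), with the factor $1-\chi(\hat k)$ inserted.

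It remains to treat $\int(1-\vartheta)e^{-\sigma t}M_t\chi\,dt$. Fix a small $t_0>0$. Times in $[t_0,L']$ contribute $O(h^\infty)$, since no geodesic returns during them. For $t=hs\le t_0$, the WKB parametrix gives, modulo $O(h^\infty)$,
$$I(s):=\langle e_x,AM_{hs}\chi e_{x'}\rangle=(2\pi)^{-\nu/2}\int e^{i\varphi(hs,\xi)/h-iw\cdot\xi}\,c(hs,hw,\xi;h)\,d\xi.\tag{11}$$
Here $\varphi(t,\xi)=-tb(\xi)+O(t^2)$ and $c=a\chi(\hat k)\hat k+O(h(1+s+|w|))$.

Let $I_0(s)$ be the integral with these two remainders deleted. Then $|I-I_0|\le Ch\langle s\rangle^2\langle w\rangle$. Since $\nabla b\ne0$ on the support, four integrations by parts bound both $I$ and $I_0$ by $C\langle w\rangle^4\langle s\rangle^{-4}$. Splitting at $s=h^{-1/6}$ gives
$$\int_0^{t_0/h}e^{-\sigma hs}I(s)\,ds=\int_0^\infty I_0(s)\,ds+O\big(\langle w\rangle^4(\sqrt h+h|\sigma|)\big).$$
This proves (10) and the bound on $|M^{\rm e}|_*$.

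Up to an $O(h)$ error with Gaussian decay, $\mathcal C$ is the Euclidean kernel with symbol $(1-\hat k)^2/\mathsf p(x)$. Multiplying kernels convolves their symbols, with a factor $(2\pi)^{-\nu/2}$. Thus (5), (10) and Schur's test give the formula for $\mathcal S[AM^{\rm e}]$.

*The nonfocal case.* By compactness it suffices to treat $x,x'\to\bar x$. Fix $L''>L'$ and $0<\varepsilon<1$. The directions at $\bar x$ that return within length $2L''+2$ form a compact null set. Choose a real symbol $a_0\in C_c^\infty$ equal to $1$ near their positive multiples in $\operatorname{supp}\chi(\hat k)$, with $\int_{S^*_{\bar x}}a_0^2\le\varepsilon$. Split $\chi e_{x'}=g'+g''$, where $g'=\operatorname{Op}(a_0)\chi e_{x'}$.

Take a Schwartz function $F\ge1_{[0,1]}$ with Fourier support in $(-t_0,t_0)$. The argument following (11), with $W=0$, gives for $|m|\le2\Theta$
$$\|\Pi_mg'\|^2\le\langle g',F(\mathsf K-m)g'\rangle\le Ch(\varepsilon+o(1)).$$
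On the remaining spectrum $R=O(\Theta^{-1})=o(\sqrt h)$. Hence $\|Rg'\|^2\le Ch(\varepsilon+o(1))$ and $\|Rg''\|^2\le Ch$.

By (9), $g'$ contributes at most $C\sqrt\varepsilon+o(1)$ to $|AM^{\rm l}|_*$. For $g''$, times in $[L,L''+1]$ contribute $O(h^\infty)$. Formula (9), with endpoints $L''$ and $L''+1$, bounds the rest by $Ce^{-(\eta-\|W\|)L''}$. Let $h\to0$, then $\varepsilon\to0$, then $L''\to\infty$. $\square$

### II.C. The data graph as a quantum Hamiltonian

Give $\mathbb C^N$ the norm $\|\phi\|_d^2=\sum_jd_j|\phi(j)|^2$, and define $\mathcal R:\mathcal H\to\mathbb C^N$ by $(\mathcal Rf)(j)=\langle e_{x_j},f\rangle/d_j$. Then
$$\mathcal R^*\phi=\sum_j\phi(j)e_{x_j},\qquad \mathcal R\mathcal R^*=\mathsf T,\qquad H:=\mathcal R^*\mathcal R=\sum_j\frac{P_{x_j}}{d_j}.$$
In particular $\|\mathcal R\|=1$. Put
$$\mathsf A=\frac{E-\mathsf T}{Eh},\qquad \mathsf H=\frac{E-H}{Eh}.$$
Since $\mathsf A\mathcal R=\mathcal R\mathsf H$, we can study the graph dynamics on the fixed space $\mathcal H$. Let $\mathsf H_j$ be the same operator built without $x_j$, with the degrees recomputed, and put $\mathsf D_j=\mathsf H-\mathsf H_j$.

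Our concentration tool is the matrix Efron–Stein inequality [6, Theorem 4.2]. Let $F$ be a Hermitian matrix function of the sample, and let $F^{(j)}$ be obtained by resampling $x_j$. For integers $m\ge1$,
$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2m}\le(4m-2)^m\,\mathbb E\operatorname{tr}\Big(\frac12\sum_j\mathbb E[(F-F^{(j)})^2\mid X_N]\Big)^m.$$
Finite-rank compression extends this to trace-class operators.

Suppose that $F$ has polynomially bounded trace norm and that the Hermitian $F_j$ does not depend on $x_j$. Write $\mathbb E_j$ for integration over $x_j$. For $s$ at least a power of $h$, Markov's inequality gives
$$\Big\|\sum_j(F-F_j)^2\Big\|+\Big\|\sum_j\mathbb E_j(F-F_j)^2\Big\|\prec s^2\quad\Longrightarrow\quad\|F-\mathbb EF\|\prec s.\tag{12}$$

**Lemma 3.**

*(a) $d_j=n\mathsf p(x_j)(1+O_\prec(\sqrt h))$. With probability $1-O(h^\infty)$, every ball of radius $h$ contains at most $Cn$ samples.*

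*(b) $\mathsf D_j-\kappa Z_{x_j}$ is $x_j$-local of size $O_\prec(\kappa\sqrt h)$.*

*(c) $\mathbb E\mathsf H=\mathsf K+\kappa\operatorname{Op}(b_1)+O(\sqrt h)$.*

*(d) For bounded real $u$, $\mathcal R^*u\mathcal R=K^{1/2}uK^{1/2}+O_\prec(\sqrt h\|u\|_\infty)$.*

*Proof.* Part (a) follows from Bernstein's inequality, since $K\mathsf p=\mathsf p+O(h^2)$ and $n\ge c/h$.

For (b), put $y=x_j$. Then
$$-Eh\,\mathsf D_j=\frac{P_y}{d_j}-\sum_{l\ne j}\frac{k(x_l,y)}{d_l(d_l-k(x_l,y))}P_{x_l}.$$
Replace each factor in the denominators by $n\mathsf p(y)$. By (a), (3) and Gaussian decay, the error is $y$-local of size $O_\prec(\sqrt h/n)$.

Write $P_x=J_y\widetilde P_xJ_y$. Conditionally on $y$, apply (12) to $n^{-1}\sum_{l\ne j}k(x_l,y)\widetilde P_{x_l}$. Its fluctuation is $O_\prec(n^{-1/2})$, and its mean is $\mathsf p(y)\int k(x,y)\widetilde P_x\,d\mathsf x+O(h)$. This proves (b).

For (c), we have $\mathbb EH=\int\bar m(x)P_x\,d\mathsf x$, where
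$$\bar m(x)=n\mathsf p(x)\,\mathbb E(1+S_x)^{-1},\qquad S_x=\sum_{l=2}^Nk(x,x_l).$$
The mean of $S_x$ is $n\mathsf p(1+O(h^2))$, and its variance is $2^{-\nu/2}n\mathsf p(1+O(h^2))$. Taylor expansion and Bernstein's inequality give
$$\bar m=1-\frac{1-2^{-\nu/2}}{n\mathsf p}+O(h^{3/2}),$$
which proves (c).

For (d), replace $d_j$ by $n\mathsf p(x_j)$, using (a) and $\|H\|=1$. The resulting independent sum has mean $K^{1/2}uK^{1/2}$. Apply (12), using $\|\sum_jP_{x_j}\|\prec n$. $\square$

The seminorm $[f]_y$ changes by a bounded factor on a ball of radius $h$. On the event in (a), therefore, all $f$ satisfy
$$\sum_j[f]_{x_j}^m\le Cn\int[f]_y^m\,d\mathsf y,\qquad m=2,4.\tag{13}$$
For $f$ independent of $x_j$, we also have $\mathbb E_j[f]_{x_j}^m\le Ch^\nu\int[f]_y^m\,d\mathsf y$.

### II.D. Dynamics on the sample

#### II.D.1. The resolvent

Write
$$G=(\sigma+i\mathsf H)^{-1},\qquad G_j=(\sigma+i\mathsf H_j)^{-1},\qquad \bar G=\mathbb EG,\qquad V=\mathsf H-\mathbb E\mathsf H.$$
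The next three lemmas follow the scheme of Black, Drogin and Hernández [7, 8]: an a priori bound gives concentration, and concentration gives a self-consistent equation.

**Lemma 4.** *On $\Omega$, $\|\Lambda^{-1}G\Lambda^{-1}\|\prec1$, and likewise for $G_j$. For deterministic $f,g$ and deterministic self-adjoint $B$,*
$$\langle g,(G-\bar G)f\rangle\prec\rho\|\Lambda g\|\|\Lambda f\|,\tag{14}$$
$$\langle Gf,BGf\rangle-\mathbb E\langle Gf,BGf\rangle\prec\rho\|B\|\|\Lambda f\|^2.\tag{15}$$

*Proof.* For $s\ge1$ put $\Lambda_s=(s^2+(\tau+\mathsf K)^2)^{-1/4}\le\Lambda$. Lemmas 1 and 3(b) give
$$(\Lambda_s\mathsf D_j\Lambda_s)^2\le O_\prec(\kappa^2h)\,\Lambda_sJ_{x_j}^2\Lambda_s.$$
By (3) and (13), both sums in (12) are $O_\prec(\kappa^2hn/s)=O_\prec(1/s)$. With Lemma 3(c), this gives $\|\Lambda_s(\mathsf H-\mathsf K)\Lambda_s\|\prec s^{-1/2}$.

Take $s=\max(\eta,h^{-\varepsilon})$ for any $\varepsilon>0$. A Neumann series shows that $G'=G(s+i\tau)$ satisfies $\|\Lambda_s^{-1}G'\Lambda_s^{-1}\|\le2$ with probability $1-O(h^\infty)$. The identity
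$$G=G'+(s-\eta)G'^2+(s-\eta)^2G'GG'$$
then gives $\|\Lambda^{-1}G\Lambda^{-1}\|\le Ch^{-\varepsilon}$. The same proof applies to $G_j$, since $\|\Lambda_s\mathsf D_j\Lambda_s\|\prec h$.

In particular $\|J_yAGJ_y\|\prec h$, and likewise for $G_j$. The resolvent identity gives
$$G-G_j=-iG_j\Gamma_jG_j=-iG\Gamma_j'G,\tag{16}$$
where $\Gamma_j=\mathsf D_j-i\mathsf D_jG\mathsf D_j$ and $\Gamma_j'=\mathsf D_j+i\mathsf D_jG_j\mathsf D_j$. Each of these equals $\kappa Z_{x_j}$ plus an $x_j$-local operator of size $O_\prec(\kappa\sqrt h)$.

Consequently
$$|\langle g,(G-G_j)f\rangle|\prec\kappa[G^*g]_{x_j}[Gf]_{x_j},$$
and the same bound holds with $G_j$ on the right. Use the first version for the first sum in (12), and the second version for the second. By Cauchy–Schwarz, (13) and the $L^4$ bound in Lemma 1, both sums are
$$O_\prec(n\kappa^2h^2\theta^2)\|\Lambda g\|^2\|\Lambda f\|^2.$$
Since $n\kappa^2h^2\theta^2=\theta^2/n\le\rho^2$, this proves (14).

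For (15), removing $x_j$ changes the quadratic form by at most
$$O_\prec(\kappa)[G^*BGf]_{x_j}[Gf]_{x_j}+O_\prec(\kappa^2h)\|B\|[Gf]_{x_j}^2.$$
This again holds with $G_j$ in place of $G$. The a priori bounds hold for all vectors simultaneously, and $\|\Lambda BGf\|\prec\|B\|\|\Lambda f\|$. The same summation proves (15). $\square$

By Lemma 1, (6) and (14),
$$\|\mathcal S[AG]-\mathcal S[A\bar G]\|\prec\rho.\tag{17}$$

**Lemma 5.** *Let $f,g$ be deterministic and put $z=Gf$. Then*
$$\mathbb E\langle g,Vz\rangle=-i\langle g,\mathcal S[\bar G]\bar Gf\rangle+O_\prec(\rho)\|g\|\|\Lambda f\|,\tag{18}$$
$$\mathbb E\langle Az,Vz\rangle=-i\,\mathbb E\langle Az,\mathcal S[\bar G]z\rangle+i\,\mathbb E\langle\mathcal S[A\bar G]z,z\rangle+O_\prec(\rho)\|\Lambda f\|^2.\tag{19}$$

*Proof.* We prove (19), with $\|\Lambda f\|=1$. The martingale decomposition of $V$ is $\sum_jV_j$, where $V_j=V_j'-V_j''$ and
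$$V_j'=\mathbb E[\mathsf D_j\mid x_1,\dots,x_j],\qquad V_j''=\mathbb E[\mathsf D_j\mid x_1,\dots,x_{j-1}].$$
Lemma 3(b) holds with $V_j'$ in place of $\mathsf D_j$. By (3), $\|V_j''\|\prec\kappa h^\nu$.

Put $z_j=G_jf$, $r_j=z-z_j$ and $y=x_j$. Since $\mathbb E_jV_j=0$,
$$\mathbb E\langle Az,V_jz\rangle=\mathbb E\big[\langle Az_j,V_jr_j\rangle+\langle Ar_j,V_jz_j\rangle+\langle Ar_j,V_jr_j\rangle\big].$$
From (16), Lemma 4 and (3),
$$[r_j]_y+[Ar_j]_y\prec\kappa h[z_j]_y,\qquad \|r_j\|\prec\kappa\sqrt h\,[z_j]_y,\qquad \mathbb E_j\big([z_j]_y^2+[Az_j]_y^2\big)\prec h^\nu.$$
Recall that $N\kappa h^{\nu+1}$ is constant. After summing over $j$:

* The terms containing $V_j''$ total $O_\prec(N\kappa^2h^{3\nu/2+1/2})=O_\prec(h^{(\nu-1)/2})$.
* The terms $\langle Ar_j,V_j'r_j\rangle$ total $O_\prec(N\kappa^3h^{\nu+2})=O_\prec(h)$.
* Replacing $V_j'$ and $\Gamma_j$ by $\kappa Z_y$ in the other terms costs $O_\prec(N\kappa^2h^{\nu+3/2})=O_\prec(\sqrt h)$.

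Integrating what remains over $y$ gives
$$\frac1N\sum_j\mathbb E\big[-i\langle Az_j,\mathcal S[G_j]z_j\rangle+i\langle\mathcal S[AG_j]z_j,z_j\rangle\big].$$
By (16), $\|\Lambda^{-1}(G-G_j)\Lambda^{-1}\|\prec h$, so we may replace $G_j$ by $G$. Then (17) proves (19).

For (18), run the same argument with $g$ in place of $Az$. Only the term $\langle g,V_jr_j\rangle$ occurs. $\square$

**Lemma 6.** *If $\eta_0$ is large enough, then on $\Omega$*
$$\bar G=M-M(\Sigma^{\rm l}+\Sigma^{\rm r})\bar G+M\mathcal E\Lambda,\tag{20}$$
*where $\Sigma^{\rm l}$ is holomorphic and*
$$\|\Sigma^{\rm l}\|\le C|M^{\rm l}|_*,\qquad \|\Sigma^{\rm r}\|\prec\rho+h|\sigma|,\qquad \|\mathcal E\|\prec\rho.$$
*Moreover,*
$$\|\mathcal S[A\bar G]-\kappa\operatorname{Op}(s_a)\|\le C\big(|M^{\rm l}|_*+|AM^{\rm l}|_*\big)+O_\prec(\rho+h|\sigma|).\tag{21}$$

*Proof.* Put $\Sigma=\mathcal S[\bar G]-\kappa\operatorname{Op}(s_1)$. Take the expectation of $(\sigma+i\mathsf H)G=I$ and use (18) and Lemma 3(c). This gives
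$$\bar G=M-M\Sigma\bar G+M\mathcal E\Lambda,\qquad\|\mathcal E\|\prec\rho.\tag{22}$$
Let $m=|\bar G|_*$. Lemmas 1 and 4 give $m\prec1$, and we first improve this to $m\le C$. We have
$$\|\bar Ge_x\|^2\le\mathbb E\|Ge_x\|^2=\eta^{-1}\operatorname{Re}\langle e_x,\bar Ge_x\rangle\le hm/\eta.$$
With (8) and Lemma 1, this yields
$$|AMX\bar G|_*\le C\eta^{-1}m^{1/2}\|X\|,\qquad |AM\mathcal E\Lambda|_*\prec\rho.\tag{23}$$
Since $\|\Sigma\|\le C(1+m)$, equation (22) and Lemma 2 imply
$$m\le C_1+C_2\eta^{-1}(1+m)m^{1/2}.$$
At $\eta=h^{-1/4}$, the bound $m\prec1$ gives $m\le C_1+1$. Choose $\eta_0$ so large that $m\le C_1+2$ implies $m\le C_1+1$ whenever $\eta\ge\eta_0$. By continuity in $\eta$, $m\le C_1+1$ throughout $\Omega$.

Increase $\eta_0$ so that the linear map $\mathcal F_\sigma X=\mathcal S[MX\bar G]$ has norm at most $1/2$. This map is holomorphic in $\sigma$. Applying $\mathcal S$ to (22) gives
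$$(I+\mathcal F_\sigma)\Sigma=\mathcal S[M^{\rm l}]+O_\prec(\rho+h|\sigma|).$$
Set $\Sigma^{\rm l}=(I+\mathcal F_\sigma)^{-1}\mathcal S[M^{\rm l}]$ and $\Sigma^{\rm r}=\Sigma-\Sigma^{\rm l}$. This proves (20). To obtain (21), multiply (20) by $A$, apply $\mathcal S$, and use (23) and Lemma 2. $\square$

#### II.D.2. Initial states

Up to an additive constant, $v^{-1}\sqrt{\Delta_{\epsilon,N}}$ equals $\omega(\mathsf A)$, where
$$\omega(\lambda)=\frac{\sqrt{2(1-E+Eh\lambda)}-\sqrt{2(1-E)}}{vh}.$$
For $|\lambda|\le c/h$ this function is holomorphic, with $\omega'=1+O(h|\lambda|)$ and $\omega''=O(h)$.

Common scalar factors do not affect $q_t$ or $\hat x_t$. We therefore normalize
$$\phi_0=\frac{E^{1/2}}{n\mathsf p(x^*)}\psi|_{X_N},\qquad \phi_t=e^{-it\omega(\mathsf A)}\phi_0.$$

**Lemma 7.** *Simultaneously for all Borel functions $g$ with $|g|\le1$, the vector $f=g(\mathsf H)\psi$ satisfies*
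$$\|\mathsf Hf\|\prec h^{-1/2},\qquad \|(K^{1/2}-E^{1/2})f\|\prec\sqrt h,\qquad \|g(\mathsf A)\phi_0-\mathcal Rf\|_d\prec\sqrt h.$$

*Proof.* We have $\|(K-E)\psi\|\le C\sqrt h$, and Lemma 3(d) gives $\|H-K\|\prec\sqrt h$. The first two bounds follow, since $g(\mathsf H)$ commutes with $H$.

By intertwining, it suffices to prove the last bound for $g=1$. The function
$$F=E^{1/2}\frac{\mathsf p}{\mathsf p(x^*)}\psi-K^{1/2}\psi$$
is $O(\sqrt h)$ in $H_h^\nu$. Lemma 3(a) and Sobolev embedding give $\sum_j|F(x_j)|^2\prec nh$ and $\sum_j|\psi(x_j)|^2\prec n$. The degree estimate in Lemma 3(a) completes the proof. $\square$

#### II.D.3. Measuring the position distribution

*Proof of Theorem 1.* By density, take $u$ smooth and real. Put $U_t=e^{-it\mathsf H}$ and $Q(t)=\langle U_t\psi,uU_t\psi\rangle$.

*Step 1: reduction to $Q$.* Schur's test and Lemma 3(a) give $\|[\mathsf A,u]\|\le C$ with probability $1-O(h^\infty)$. Put $\tilde\phi_t=e^{-it\mathsf A}\phi_0$. Then $\tilde q_t=\langle\tilde\phi_t,u\tilde\phi_t\rangle_d$ is bounded and $C$-Lipschitz on $[0,\infty)$. Lemmas 3(d) and 7 give
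$$\sup_{t\ge0}|\tilde q_t-Q(t)|\prec\sqrt h,\qquad \|\phi_0\|_d=1+O_\prec(\sqrt h).\tag{24}$$

Choose $\chi_0\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and set
$$g_t(\lambda)=\chi_0(h^{2/3}\lambda)e^{-it(\omega(\lambda)-\lambda)}.$$
Lemma 7 gives $\|\mathsf A\phi_0\|_d\prec h^{-1/2}$. Hence $\phi_t=g_t(\mathsf A)\tilde\phi_t+O_\prec(h^{1/6})$, and $|g_t|^2(\mathsf A)\tilde\phi_t=\tilde\phi_t+O_\prec(h^{1/6})$. For $t\le T$,
$$\|[g_t(\mathsf A),u]\|\le C\int|s\hat g_t(s)|\,ds\le C\big(\|g_t'\|_2\|g_t''\|_2\big)^{1/2}\le Ch^{1/6}.$$
Thus $q_t(u)=Q(t)+O_\prec(h^{1/6})$ on $[0,T]$.

*Step 2: concentration.* Take $\Theta=h^{-3/4}$, fix $\eta\ge\eta_0$, and put $z=G\psi$. For bounded $B$, Plancherel's theorem gives
$$\int_0^\infty e^{-2\eta t}\langle U_t\psi,BU_t\psi\rangle\,dt=\frac1{2\pi}\int_{-\Theta}^\Theta\langle z,Bz\rangle\,d\tau+O_\prec(\sqrt h\|B\|).\tag{25}$$
To bound the omitted tail, use $\sigma z=\psi-iG\mathsf H\psi$, Lemma 7, and $\int\|Gf\|^2d\tau=\pi\|f\|^2/\eta$.

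By (4) and (15), the Laplace transform of $Q-\mathbb EQ$ at $2\eta$ is $O_\prec(\rho)$. This holds simultaneously for all admissible initial data.

By (24), $Q-\mathbb EQ$ is uniformly close to a function with a fixed bound and a fixed Lipschitz constant. Such functions form a compact set for locally uniform convergence. They are determined by their Laplace transforms at $2\eta_0+1,2\eta_0+2,\dots$. It follows that $\sup_{t\le T}|Q-\mathbb EQ|\to0$ in probability, uniformly over the initial data.

*Step 3: the kinetic identity.* By compactness, it suffices to identify the limit of $\mathbb EQ$ along any deterministic sequence of initial data converging to some $\zeta$. Pass to a subsequence along which
$$\mathbb E\langle U_t\psi,\operatorname{Op}(a)U_t\psi\rangle\to\mu_t(a)$$
weak-$*$ in $L^\infty(0,\infty)$ for every symbol $a$ of order zero. The energy localization in Lemma 7 shows that $\mu_t$ is a probability measure on $S^*\mathcal M$ for almost every $t$.

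Let $A=\operatorname{Op}(a)$ be self-adjoint, with real $a\in C_c^\infty$. The equation $(\sigma+i\mathsf H)z=\psi$ gives
$$2\operatorname{Re}\langle Az,\psi\rangle=2\eta\langle z,Az\rangle-\langle z,i[\mathbb E\mathsf H,A]z\rangle+2\operatorname{Re}\big(i\langle Az,Vz\rangle\big).\tag{26}$$
By Lemma 3(c), $i[\mathbb E\mathsf H,A]=\operatorname{Op}(\{b,a\})+O(\sqrt h)$. By (19), the last term of (26) has expectation
$$2\operatorname{Re}\mathbb E\big\langle z,(A\mathcal S[\bar G]-\mathcal S[A\bar G])z\big\rangle+O_\prec(\rho)\|\Lambda\psi\|^2.$$

Take expectations in (26), and integrate over $|\tau|\le\Theta$ against $d\tau/2\pi$. For real $\lambda$,
$$\frac1{2\pi}\int_{-\Theta}^\Theta\frac{d\tau}{\eta+i(\tau+\lambda)}=\frac12+O\Big(\frac{(\eta+|\lambda|)\log\Theta}{\Theta}\Big).$$
Since $\|\mathsf H\psi\|\prec h^{-1/2}$, the left side of the integrated identity tends to $a(\zeta)$. On the right side use (4), (7), (21), (25) and Lemma 2, noting that $\kappa\to(2\pi)^{-\nu/2}\beta$. We obtain
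$$\Big|a(\zeta)-\int_0^\infty e^{-2\eta t}\mu_t\big((2\eta-\mathcal L)a\big)\,dt\Big|\le C_ae^{-\eta L}\qquad(\eta\ge\eta_0).\tag{27}$$
In the nonfocal case, the right side can be replaced by zero.

*Step 4: inversion.* Define
$$\Phi(t)=\mu_t(a)-a(\zeta)-\int_0^t\mu_s(\mathcal La)\,ds.$$
This function grows at most linearly. By (27), its Laplace transform satisfies $\widetilde\Phi(\lambda)=O(e^{-\lambda L/2})$ as $\lambda\to+\infty$. Dominated convergence, applied to $1-\exp(-e^{\lambda(s-t)})$, gives Phragmén's inversion formula
$$\int_0^s\Phi(t)\,dt=\lim_{\lambda\to\infty}\sum_{m\ge1}\frac{(-1)^{m-1}}{m!}e^{m\lambda s}\widetilde\Phi(m\lambda).$$
The limit is zero for $s<L/2$. Since $L<\ell$ was arbitrary, $\Phi=0$ almost everywhere on $[0,\ell/2]$. In the nonfocal case it vanishes almost everywhere on $[0,\infty)$.

Thus $\mu_t$ solves the forward equation for $\mathcal L$ with initial value $\delta_\zeta$. The semigroup $e^{t\mathcal L}$ preserves $C^\infty(S^*\mathcal M)$. Testing against $e^{(t-s)\mathcal L}u$ therefore gives $\mu_t(u)=\mathbb E\,u(\mathbf X_t)$.

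By (24), the convergence of $\mathbb EQ$ is uniform on $[0,T]$. Steps 1 and 2 complete the proof. $\square$

#### II.D.4. Measuring geodesics by interference

Put $\psi_t=e^{-it\omega(\mathsf H)}\psi$ and $\psi_t^0=e^{-it\omega(\mathsf K)}\psi$. In the second expression, modify the function $h\omega(\mathsf K)$ of $K$ away from $E$ so that it is smooth. Egorov's theorem and the coherent-state facts give
$$\int x\,|\psi_t^0|^2d\mathsf x=x_t^*+O(h),\qquad \int|x-x_t^*|^{2m}|\psi_t^0|^2d\mathsf x\le C_mh^m.\tag{28}$$
Let $\zeta_s$ be the geodesic flow of $\zeta$, and set
$$c_t=\exp\Big(-\kappa\int_0^t(ib_1+s_1)(\zeta_s)\,ds\Big).$$
For bounded $t$, $|c_t|$ is bounded below. The following lemma identifies $c_t\psi_t^0$ as the part of the wave that the two samples share.

**Lemma 8.** *For fixed $0<t<\ell$ and deterministic $g$,*
$$\langle g,\psi_t-c_t\psi_t^0\rangle\prec\rho\|g\|.$$

*Proof.* Take $\|g\|=1$ and $t<L<\ell$. Recall that $\Theta=h^{\delta-1}$, and put
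$$\Theta'=h^{2\delta-1},\qquad F(\lambda)=e^{-it\omega(\lambda)-(\lambda/\Theta')^2}.$$
For $|\eta|\le h^{-1/4}$ and $|\tau|\le2\Theta$,
$$|F(i\sigma)|\le C\exp\big(t\eta(1+O(h^\delta))-(\tau/\Theta')^2\big).\tag{29}$$
Apply Cauchy's formula on a rectangle with vertical sides $\eta=\eta_0$ and $\eta=-h^{-1/4}$. For each spectral value, choose the horizontal sides near $\tau=\pm\Theta$, at distance at least $1$ from the pole. By (29), only the right side contributes more than $O(h^\infty)$. Inserting the Gaussian factor changes $\psi_t$ by at most $\|\mathsf H\psi\|/\Theta'$. Hence, with $\eta=\eta_0$,
$$\psi_t=\frac1{2\pi}\int_{-\Theta}^\Theta F(i\sigma)G\psi\,d\tau+O_\prec(h^{1/2-2\delta}).$$

Pair this with $g$. By (4) and (14), replacing $G$ by $\bar G$ costs $O_\prec(\rho)$. Now insert (20). We have
$$\int_{-\Theta}^\Theta\big(\|M^*g\|^2+\|\bar G\psi\|^2\big)d\tau\le C,\qquad \int_{-\Theta}^\Theta|\sigma|^2\|\bar G\psi\|^2d\tau\le C\big(\Theta+\mathbb E\|\mathsf H\psi\|^2\big)\prec h^{-1}.$$
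By Cauchy–Schwarz and (4), the terms with $\Sigma^{\rm r}$ and $\mathcal E$ contribute $O_\prec(\rho)$.

The term with $\Sigma^{\rm l}$ is holomorphic and is $O(e^{-\eta L})$. Move its contour to $\eta=h^{-1/4}$. Since $t<L$, (29) shows that it contributes $O(h^\infty)$.

The remaining vector is
$$\int_0^\infty\widehat F(s)M_s\psi\,ds,\qquad \widehat F(s)=\frac1{2\pi}\int_{-\Theta}^\Theta F(i\sigma)e^{-\sigma s}d\tau.$$
Moving the contour to $\eta=\pm h^{-1/4}$ gives $\widehat F(s)=O(h^\infty)e^{-\eta_0s}$ when $|s-t|\ge t/4$. We may thus insert a cutoff $\chi_1\in C_c^\infty(t/2,2t)$ equal to $1$ on $[3t/4,5t/4]$.

Let $F_0$ be $F$ times a smooth cutoff at scale $\Theta$ that equals $1$ on $[-\Theta,\Theta]$. Moving the contour to $\eta=0$ gives, on $\operatorname{supp}\chi_1$,
$$\widehat F(s)=\frac1{2\pi}\int F_0(\lambda)e^{i\lambda s}d\lambda+O(h^\infty).$$

Write $M_s=e^{-is\mathsf K}B_s$, so that $\partial_sB_s=-e^{is\mathsf K}We^{-is\mathsf K}B_s$. Egorov's theorem and Gronwall's inequality give $B_s\psi=c_s\psi+O(\sqrt h)$, and the same holds for each $s$-derivative. Write $\chi_1(s)c_s=\int e^{-is\mu}\Upsilon(\mu)\,d\mu$, with $\Upsilon$ bounded in the Schwartz class. The remaining vector then equals
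$$\int\Upsilon(\mu)F_0(\mathsf K+\mu)\psi\,d\mu+O(\sqrt h).$$
Finally,
$$|F_0(\lambda+\mu)-e^{-it\mu}F_0(\lambda)|\le C|\mu|\big(h|\lambda|+h|\mu|+1/\Theta'\big).$$
Since $\|\mathsf K\psi\|\le Ch^{-1/2}$, this vector is
$$c_tF_0(\mathsf K)\psi+O(\sqrt h)=c_t\psi_t^0+O(h^{1/2-2\delta}).$$
As $\delta>0$ is arbitrary, the lemma follows. $\square$

*Proof of Theorem 2.* Here $\rho\le C\sqrt h$. For bounded real $u$, we have $\mathsf w(u)=\langle\mathcal R^*u\phi_t,\mathcal R'^*\phi_t'\rangle$, where primes refer to the second sample. Lemmas 3(d) and 7 give
$$\mathsf w(u)=E^2\langle\psi_t,u\psi_t'\rangle+O_\prec(\sqrt h\|u\|_\infty).$$
Apply Lemma 8 to $\psi_t$ conditionally on $X_N'$, and then apply it to $\psi_t'$. Since $|c_t|$ is bounded below,
$$\frac{\mathsf w(u)}{\mathsf w(1)}=\int u\,|\psi_t^0|^2d\mathsf x+O_\prec(\sqrt h\|u\|_\infty).\tag{30}$$
By a net argument, this holds simultaneously for all admissible data, for the coordinates of $\iota$, and for the coordinates of $\operatorname{clip}_r(\iota-y)$ with $y$ in a bounded set.

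Taking $u=\iota$ and using (28) gives $|y-x_t^*|\prec\sqrt h$. In particular, $|y-x_t^*|\le r/2$ with probability $1-O(h^\infty)$. By (28), clipping then affects only $O(h^\infty)$ of the mass of $|\psi_t^0|^2$. Hence
$$\int\operatorname{clip}_r(x-y)\,|\psi_t^0|^2d\mathsf x=x_t^*-y+O(h).$$
A second use of (30) yields $|\hat x_t-x_t^*|\prec r\sqrt h=h^{1-\delta_0/2}$, which proves the theorem. $\square$

## III. RELATED WORK

The graph propagator, its use with coherent states, and the discrete quantum-classical correspondence are due to Kumar and Sarovar [1] and Kumar [2]. Other convergence results for graph Laplacians concern eigenpairs [9] or heat flow [10], and do not describe scattering at the sampling rate considered here.

Derivations of the linear Boltzmann equation from a random Schrödinger equation in flat space go back to Spohn [11] for short kinetic times and to Erdős and Yau [12] for all kinetic times. Lukkarinen and Spohn [13] treated lattice waves. Theorem 1 is a result of this type on a curved manifold, where the disorder is the sample itself and enters the Hamiltonian nonlinearly.

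The closest method is that of Black, Drogin and Hernández [7, 8] for the Anderson model. Three ideas come from their work: transferring free spectral estimates by matrix concentration, bounding fluctuations by $L^4$ resolvent estimates, and closing a self-consistent equation. Sogge's estimates replace their lattice estimates, and a standard martingale and leave-one-out argument replaces Gaussian integration by parts. Correlating independent measurements to remove noise is also a familiar statistical device.

Our results concern the Gaussian kernel with random-walk normalization, $\epsilon=2h^2$ and $\nu\ge2$. They control measurements of the wave rather than its uniform norm. Theorem 1 gives no rate, and we make no claim when $Nh^{\nu+1}\to0$. Both time ranges include all times below $\operatorname{inj}(\mathcal M)$, although the pointwise radius $\operatorname{inj}(x^*)$ used in [1] can exceed them.

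The threshold in Theorem 1 is sharp for this propagator. It is not a lower bound for all estimators: methods that first reconstruct the embedded manifold achieve faster rates for geodesic distances [14].
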